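# Weak Accumulation Points of the Subgradient Method in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normalized subgradient method of Alber, Iusem and Solodov, with their stepsize rule, for solvable convex problems in a uniformly convex and uniformly smooth Banach space. For every closed affine subspace $M$ of the affine hull of the solution set, the iterates approach in norm an explicit surface around $M$. Their weak accumulation points in $M$ therefore lie in a set $\Omega$ determined by the norm, by $M$ and by two parameters. In separable spaces this bound is exact: for any admissible stepsizes, every $\Omega$ with more than one point is the set of weak accumulation points for some unconstrained Lipschitz problem. Moreover, if the iterates can fail to converge weakly in a separable space, then no deterministic rule that turns past iterates, values and subgradients into an output always converges weakly to a solution. For $1<p<\infty$, the iterates always converge weakly in $l^p$. In $L^p[0,1]$, $p\ne2$, both the iterates and their Cesàro averages can accumulate weakly at every point of an infinite-dimensional ball of solutions. This answers two questions of Alber, Iusem and Solodov in the negative.

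**Keywords:** Banach spaces, subgradient methods, generalized projection, weak accumulation points, Cesàro averages.

**Mathematics Subject Classification:** 90C25, 90C48, 46B20.

## 1. Introduction

This paper concerns the convex program
$$\min_{x\in C}f(x)\tag{1.1}$$
in a real Banach space $B$ which is uniformly convex, uniformly smooth and of dimension at least two. The functional $f:B\to\mathbb R$ is convex and continuous, and $C$ is closed and convex. The solution set $S$ is always taken to be nonempty, and $f^*$ is the optimal value.

Write $J:B\to B^*$ for the normalized duality mapping and $J^*$ for its inverse. When $C=B$, the subgradient method is
$$x^{i+1}=J^*(Jx^i-\alpha_ig^i),\qquad g^i=u^i/\|u^i\|,\quad u^i\in\partial f(x^i).\tag{1.2}$$
The stepsizes are positive and satisfy
$$\sum_i\alpha_i=\infty,\qquad\sum_i\rho_i<\infty,\qquad\rho_i:=\rho_{B^*}(\alpha_i),\tag{1.3}$$
where $\rho_{B^*}$ is the modulus of smoothness of $B^*$. Constraints are handled through Alber's functional and generalized projection [1],
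$$V(\varphi,x)=\tfrac12\|\varphi\|^2-\langle\varphi,x\rangle+\tfrac12\|x\|^2,\qquad\pi_C[\varphi]=\arg\min_{x\in C}V(\varphi,x).$$
The iteration then reads
$$x^0\in C,\qquad x^{i+1}=\pi_C[Jx^i-\alpha_ig^i].\tag{1.4}$$
If $u^i=0$, the method stops at a solution. An infinite sequence generated with stepsizes (1.3) will be called a *run*. We denote its set of weak accumulation points by $W$. Its Cesàro averages are
$$z^m=\Big(\sum_{i\le m}\alpha_i\Big)^{-1}\sum_{i\le m}\alpha_ix^i.\tag{1.5}$$

Assuming that $\partial f$ is bounded on bounded sets, Alber, Iusem and Solodov proved that runs converge weakly in Hilbert spaces [5]. In Banach spaces they proved that runs are bounded, that $\liminf f(x^i)=f^*$, and that $W$ meets $S$ [4, Theorems 3.1 and 4.1]. To obtain $W\subset S$ they required a quadratic lower bound on the modulus of convexity. For weak convergence they required, in addition, a unique solution or a weakly sequentially continuous $J$. The last condition is restrictive. It fails even in $l^p$, $p\neq2$, where $J(e_1+e_n)\rightharpoonup2^{(2-p)/p}e_1$. The first two questions in [4, Section 5] ask whether the iterates, or at least their Cesàro averages, converge weakly without such hypotheses.

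Stepsizes that merely tend to zero and have a divergent sum were studied in [2, 3]. Sufficient conditions for weak convergence of Bregman monotone sequences are given in [8]. In Hilbert spaces, related methods may converge only weakly [7, 13], even after averaging [10]. We know of no earlier description of how large $W$ can be.

To give one, call a closed affine subspace $M$ a *flat*, and put $M_0=M-M$. For $v\in M$ and $c\ge0$ define
$$\Sigma_M(v,c)=\{x\in B: Jx-Jv\in M_0^\perp,\ V(Jx,v)=c\},\qquad\Omega_M(v,c)=M\cap\overline{\Sigma_M(v,c)}^{\,w}.\tag{1.6}$$
Thus $\Sigma_M(v,c)$ consists of the points with generalized projection $v$ on $M$ and generalized distance $c$ from $M$. The bar denotes weak closure. Our results are the following.

1. For each flat $M$ in the affine hull $\operatorname{aff}S$, every run approaches some $\Sigma_M(v,c)$ in norm. In particular, if $M=\operatorname{aff}S$ is closed, then $W\subset\Omega_M(v,c)$. No further hypothesis on $B$ or $\partial f$ is needed (Theorems 3.1 and 4.1).
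2. If $B$ is separable, every nonempty $\Omega_M(v,c)$ with $c>0$ equals $W$ for some run with prescribed stepsizes. The run can be chosen so that a given averaging procedure, even an adaptive one, retains all these accumulation points (Theorem 3.3). This gives necessary and sufficient conditions for weak convergence (Theorem 4.2).
3. Runs always converge weakly in $l^p$. In $L^p[0,1]$, $p\ne2$, every finite-dimensional closed convex set with more than one point is the solution set of a problem for which neither the iterates nor their Cesàro averages converge weakly (Theorems 4.3 and 4.4).

By the last result, the weak convergence "in the average" announced in the abstract of [2] cannot be read as weak convergence of the whole sequence (1.5) when the solution is not unique.

## 2. Preliminary results

The following facts are in [1] and [4, Section 2].

**Lemma 2.1.**

1. *$J$ and $J^*$ are continuous and strictly monotone.*
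2. *$V(\varphi,x)\ge\frac12(\|\varphi\|-\|x\|)^2$, and $V(Jx,y)=0$ exactly when $x=y$. For bounded sequences, $V(Jx_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$.*
3. *$V(\cdot,x)$ is convex and differentiable, with gradient $J^*\varphi-x$ at $\varphi$.*
4. *For $z\in C$, $V(J\pi_C[\varphi],z)\le V(\varphi,z)$ and $\langle\varphi-J\pi_C[\varphi],\pi_C[\varphi]-z\rangle\ge0$.*
5. *With $\tau=\|Jx-Jy\|$ and an absolute constant $L_0$,*
$$\langle Jx-Jy,x-y\rangle\le8\tau^2+4\max\{2L_0,\|x\|+\|y\|\}\rho_{B^*}(\tau).$$
*Also $\rho_{B^*}(\tau)\ge\sqrt{1+\tau^2}-1$.*

By part 5, $\alpha_i\to0$, and there is a constant $D$ such that
$$V(Jx,y)+V(Jy,x)=\langle Jx-Jy,x-y\rangle\le D(1+\|x\|)\rho_i\quad\text{if }\|Jx-Jy\|=\alpha_i.\tag{2.1}$$
Expanding the definition of $V$ gives
$$V(Jy,z)-V(Jx,z)=V(Jy,x)+\langle Jy-Jx,x-z\rangle.\tag{2.2}$$

Fix a flat $M$, a point $v\in M$ and $c>0$, and abbreviate the sets (1.6) to $\Sigma$ and $\Omega$. The set $\Sigma$ is bounded. For $x\in\Sigma$ put
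$$\theta(x)=Jx-Jv,\qquad N(x)=\langle\theta(x),x-v\rangle=c+V(Jv,x)\ge c.$$
Taking $z=v$ in (2.2) and exchanging $x$ and $y$, we get
$$\langle Jy-Jx,y-v\rangle=V(Jx,y)\qquad(x,y\in\Sigma).\tag{2.3}$$
The next lemma parametrizes $\Sigma$ by directions transversal to $M$.

**Lemma 2.2.**

1. *For $w\notin M_0$, the set $M+(0,\infty)w$ contains exactly one point $\sigma(w)$ of $\Sigma$. The map $\sigma$ is continuous. There is a Lipschitz convex function $H$, invariant under translations by $M_0$, with $\theta(\sigma(w))\in\partial H(w)$.*
2. *Let $\{y_n\}$ be bounded, with*
$$\|(Jy_n-Jv)|_{M_0}\|\to0,\qquad V(Jy_n,v)\to c.\tag{2.4}$$
*If $\|w_n-(y_n-v)\|\to0$, then $w_n\notin M_0$ for large $n$, and $\|\sigma(w_n)-y_n\|\to0$.*
3. *$\operatorname{dist}(\cdot,M)$ is bounded away from zero on $\Sigma$. The set $\Omega$ is nonempty if and only if $M$ has infinite codimension.*

**Proof.** The set $K=\{\eta\in M_0^\perp:V(Jv+\eta,v)\le c\}$ is weakly compact. Let $H(w)=\max_{\eta\in K}\langle\eta,w\rangle$. For $w\notin M_0$ take a maximizer $\eta$, so that $\eta\in\partial H(w)$, and put $x=J^*(Jv+\eta)$. Slater's condition holds at $0$. By the multiplier rule and Lemma 2.1(3), there is $\mu\ge0$ with
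$$w-\mu(x-v)\in M_0,\qquad\mu\,(V(Jx,v)-c)=0.$$
Since $w\notin M_0$, we have $\mu>0$. Hence $x\in\Sigma\cap(M+(0,\infty)w)$.

Now let $y_n,w_n$ be as in part 2, and let $y_n'$ be the point of $M$ nearest to $y_n$. By (2.4),
$$V(Jy_n,v)\le\langle Jy_n-Jv,y_n-v\rangle=\langle Jy_n-Jv,y_n-y_n'\rangle+o(1).$$
Thus $\operatorname{dist}(w_n,M_0)$ is eventually bounded away from zero. Let $x_n=z_n+t_nw_n$ be any point of $\Sigma$ with $z_n\in M$ and $t_n>0$. Then $\{t_n\}$ and $\{z_n\}$ are bounded.

The affine functions $A_n=V(Jx_n,\cdot)-V(Jy_n,\cdot)$ have bounded slopes. By (2.4), they tend to zero uniformly on bounded subsets of $M$. Therefore
$$-V(Jy_n,x_n)=A_n(x_n)=t_nA_n(y_n)+o(1)=t_nV(Jx_n,y_n)+o(1).$$
So $V(Jy_n,x_n)\to0$, and $\|x_n-y_n\|\to0$.

Applied to constant sequences, this proves uniqueness in part 1, and part 2 follows. For continuity, let $w_n\to w\notin M_0$ and write $y=\sigma(w)\in M+tw$. Apply part 2 to $y_n=y$ and the vectors $y-v+t(w_n-w)$, at which $\sigma$ takes the values $\sigma(w_n)$.

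The first claim of part 3 follows from $c\le N(x)=\langle\theta(x),x-z\rangle$ for $x\in\Sigma$, $z\in M$. If $M$ has finite codimension, then $\operatorname{dist}(\cdot,M)$ is weakly continuous, so $\Omega=\emptyset$. Otherwise the reflexive space $B/M_0$ contains a weakly null sequence of unit vectors $w_n+M_0$. We have $\sigma(w_n)\in M+t_nw_n$ with $\{t_n\}$ bounded, so every weak accumulation point of $\{\sigma(w_n)\}$ lies in $\Omega$. $\square$

The map $J\circ\sigma$ is not known to be Lipschitz, and we will need paths along which it has finite length. They come from the familiar fact that gradients of convex functions have locally bounded variation.

**Lemma 2.3.** *Let $H:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, let $\eta$ be a continuous selection of $\partial H$ on $\mathbb R^d\setminus\{0\}$, and let $u\in\mathbb R^d$. For almost every $w$ with $0\notin[u,w]$, the curve $t\mapsto\eta((1-t)u+tw)$ has finite length on $[\varepsilon,1]$ for every $\varepsilon\in(0,1)$.*

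**Proof.** Mollifications $H_k$ of $H$ are smooth, convex and uniformly Lipschitz, and $\nabla H_k\to\eta$ pointwise off the origin. Let $E$ be a ball containing $u$. By the divergence theorem, $\int_E\Delta H_k$ is bounded in $k$. Let $\Lambda_k(w)$ be the length of $t\mapsto\nabla H_k((1-t)u+tw)$ on $[\varepsilon,1]$. Since $\|\nabla^2H_k\|\le\Delta H_k$, a change of variables gives
$$\int_E\Lambda_k(w)\,dw\le\varepsilon^{-d}\operatorname{diam}(E)\int_E\Delta H_k.$$
Length is lower semicontinuous under pointwise convergence. Apply Fatou's lemma for countably many $E$ and $\varepsilon$. $\square$

The last lemma turns a sequence into a functional. Hypothesis (2.5) is a strict form of the condition satisfied by self-contracted curves [12]. Building convex counterexamples from nested convex sets is an established technique; see [11].

**Lemma 2.4.** *Let $T$ be closed and convex, and let $\{x^i\}$ be a sequence of diameter at most $R$ whose weak accumulation points lie in $T$. Suppose that $\|g^i\|=1$, $\varepsilon_i>0$, and*
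$$\langle g^i,x^i-z\rangle\ge\varepsilon_i\quad\text{for all }z\in T\cup\{x^l:l>i\}.\tag{2.5}$$
*Put $\lambda_0=1$ and $\lambda_{i+1}=\lambda_i\varepsilon_i/(8R)$. Then there is a convex $1$-Lipschitz $f\ge0$ with zero set $T$, affine near each $x^i$, such that*
$$f(x^i)=\lambda_i\varepsilon_i/2,\qquad\partial f(x^i)=\{\lambda_ig^i\}.\tag{2.6}$$

**Proof.** Let $T_k$ be the closed convex hull of $T\cup\{x^l:l\ge k\}$. If $z\notin T$, there is a closed half-space that misses $z$ and has $T$ in its interior. It contains all but finitely many $x^l$, and hence some $T_k$. Thus $\bigcap_kT_k=T$. Define
$$h_k(x)=\langle g^k,x-x^k\rangle+\varepsilon_k/2,\qquad f=\sup_k\lambda_k\max\{h_k,\operatorname{dist}(\cdot,T_k)\}.$$
By (2.5), $\varepsilon_k\le R$, so $\{\lambda_k\}$ decreases. The functional $f$ is convex and $1$-Lipschitz. It vanishes on $T$ and is positive elsewhere.

At $x^i$, the terms with $k<i$ vanish, and so does $\operatorname{dist}(x^i,T_i)$. The terms with $k>i$ are at most $\frac32R\lambda_{i+1}=\frac3{16}\lambda_i\varepsilon_i$, whereas $\lambda_ih_i(x^i)=\frac12\lambda_i\varepsilon_i$. All terms are $1$-Lipschitz, so $f=\lambda_ih_i$ near $x^i$. $\square$

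## 3. Unconstrained minimization

In this section $C=B$. We keep the letter $C$ in the first theorem so that its proof can be reused in Section 4. Put $S_\varepsilon=\{z\in C:f(z)\le f^*+\varepsilon\}$.

**Theorem 3.1.** *Every run of (1.2) has the following properties.*

1. *It is bounded, and $\operatorname{dist}(x^i,S_\varepsilon)\to0$ for every $\varepsilon>0$. Hence $W\subset S$. If $\partial f$ is bounded on bounded sets, then $f(x^i)\to f^*$.*
2. *For every flat $M\subset\operatorname{aff}S$ there are $v\in M$ and $c\ge0$ such that*
$$\operatorname{dist}(x^i,\Sigma_M(v,c))\to0.$$
*Hence $W\cap M\subset\Omega_M(v,c)$.*
3. *The run converges weakly to a solution if no set $\Omega_L(v,c)$, with $L$ a line, contains two solutions.*
4. *The run converges strongly to a solution if $\operatorname{aff}S$ has finite codimension in the closed affine hull of $C$.*

**Proof.** By (2.1) and (2.2), for every $z\in C$,
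$$V(Jx^{i+1},z)\le V(Jx^i,z)-\alpha_i\langle g^i,x^i-z\rangle+e_i,\qquad e_i=D(1+\|x^i\|)\rho_i.\tag{3.1}$$
Also $\langle g^i,x^i-z\rangle\ge0$ for every $z\in B$ with $f(z)\le f(x^i)$.

Fix $s\in S$ and put $V_i=V(Jx^i,s)$. Lemma 2.1(2) gives $\|x^i\|\le\|s\|+1+V_i$, whence
$$V_{i+1}\le(1+D\rho_i)V_i+D(2+\|s\|)\rho_i.$$
As in [4], it follows that $\{V_i\}$ and $\{x^i\}$ are bounded. Thus $\sum e_i<\infty$. Since $V_i\ge0$, (3.1) now yields
$$\sum_i|V_{i+1}-V_i|<\infty,\qquad\sum_i\alpha_i\langle g^i,x^i-s\rangle<\infty.\tag{3.2}$$

Given $\varepsilon>0$, choose $r>0$ such that $f\le f^*+\varepsilon$ on the ball of radius $r$ about $s$. If $x^i\notin S_\varepsilon$, then $\langle g^i,x^i-s\rangle\ge r$. By (3.2) and (1.3), infinitely many iterates lie in $S_\varepsilon$. For large $n$, let $k=k(n)$ be the last index not exceeding $n$ with $x^k\in S_\varepsilon$. Summing (3.1) with $z=x^k$ over $k\le i<n$ gives
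$$V(Jx^n,x^k)\le\sum_{i\ge k}e_i.$$
As $k(n)\to\infty$, we get $\|x^n-x^{k(n)}\|\to0$. Each $S_\varepsilon$ is weakly closed, so $W\subset S$. If $\partial f$ is bounded on bounded sets, then $f$ is Lipschitz on such sets, and $\limsup f(x^n)\le f^*+\varepsilon$. This proves part 1.

For $s,s'\in S$, the difference $V(Jx^i,s')-V(Jx^i,s)$ equals $\langle Jx^i,s-s'\rangle$ plus a constant. By (3.2), the sequence
$$Uy=\big(\langle Jx^{i+1}-Jx^i,y\rangle\big)_{i\ge0}$$
belongs to $l^1$ for all $y\in\operatorname{span}(S-S)$, in particular for $y\in M_0$. The operator $U:M_0\to l^1$ is bounded by the closed graph theorem. It is compact, because $M_0$ is reflexive and $l^1$ has the Schur property. The tails of $Uy$ are therefore uniformly small on the unit ball of $M_0$. Thus $Jx^i|_{M_0}$ converges in norm.

Extend the limit to $\psi\in B^*$ and put $v=\pi_M[\psi]$. By Lemma 2.1(4), $\psi-Jv\in M_0^\perp$, so $\|(Jx^i-Jv)|_{M_0}\|\to0$. The affine functions $V(Jx^i,\cdot)-\frac12\|\cdot\|^2$ converge on $S$, hence on $\operatorname{aff}S$. So $c=\lim V(Jx^i,v)$ exists. If $c=0$, then $x^i\to v$ and $\Sigma_M(v,0)=\{v\}$. If $c>0$, apply Lemma 2.2(2). This proves part 2.

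Part 3 follows by applying part 2 to the line through two distinct points of $W$.

For part 4, we first check that $Y=\operatorname{span}(S-S)$ is closed. Let $S'$ be the intersection of $S$ with the closed unit ball about $s$. Then $Q=S'-S'$ is weakly compact, convex and symmetric, and $Y=\bigcup_nnQ$. Write $X=\overline{\operatorname{span}}(C-C)=Y\oplus F$ with $\dim F<\infty$, and let $B_F$ be the unit ball of $F$. By Baire's theorem, $Q+B_F$ is a neighborhood of zero in $X$. Hence $Q$ is a neighborhood of zero in $Y$. Since $Q$ is closed in $B$, so is $Y$.

Now apply part 2 with $M=\operatorname{aff}S$. Since $X/Y$ is finite-dimensional and $W\subset M$, we have $\operatorname{dist}(x^i,M)\to0$. Lemma 2.2(3) forces $c=0$, so $x^i\to v$. $\square$

**Remark 3.2.** Part 1 removes the condition on the modulus of convexity from [4, Theorem 3.1(4)]. Its proof adapts the classical argument based on the last visit to a level set [16], and we claim no priority for it. Parts 2 and 4 have antecedents for Fejér monotone sequences in Hilbert spaces. There, projections onto an affine target are constant, and a target with interior forces strong convergence; see [9]. Also, projections onto the closed affine hull of a target with nonempty relative interior converge strongly [6, Corollary 4.7].

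We next show that part 2 cannot be improved, even by processing the iterates. An *output rule* is any sequence of maps
$$z^m=\Phi_m\big((x^i,f(x^i),u^i)_{i\le m}\big)\in B.$$
The maps may depend on $B$ and on the stepsizes, and need not be linear or continuous. The rule is *consistent* if $z^m\rightharpoonup\bar x$ whenever $f$ is Lipschitz, $\bar x$ is its only minimizer on $B$, and the run of (1.2) converges strongly to $\bar x$. The averages (1.5) are consistent. So is every rule whose outputs always converge weakly to a solution.

**Theorem 3.3.** *Let $B$ be separable. Fix stepsizes satisfying (1.3) and a consistent output rule. Let $M$ be a flat of infinite codimension, let $v\in M$ and $c>0$, and let $S$ be any closed convex set with*
$$\Omega_M(v,c)\subset S\subset M.$$
*Then there are a convex $1$-Lipschitz functional $f$, whose set of minimizers is $S$, and a run of (1.2) for $f$ such that:*

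1. *$f$ is affine near each iterate, so that $x^0$ determines the run;*
2. *$x^i\in\Sigma_M(v,c)$ for all large $i$, and $W=\Omega_M(v,c)$;*
3. *either $\{z^m\}$ is unbounded, or every point of $\Omega_M(v,c)$ is a weak accumulation point of $\{z^m\}$.*

The run alternately travels towards a point of $\Omega$ and pauses until the output has followed it. Turning repeatedly into new directions is the mechanism of the Hilbert space examples [7, 13]. Choosing the functional after observing the rule is the resisting oracle idea of [14].

**Proof.** Let $\{\ell_r\}_{r\ge1}$ be dense in the unit ball of $B^*$, and put
$$d(x,y)=\sum_r2^{-r}\min\{1,|\langle\ell_r,x-y\rangle|\}\le\|x-y\|.$$
This metric induces the weak topology on bounded sets. Choose $\chi_1,\chi_2,\ldots\in M_0^\perp$ with common kernel $M_0$. Let $R_1=\sup_{x\in\Sigma}\|x-v\|$, and fix $i_0$ such that $\alpha_i<c/R_1$ for $i\ge i_0$.

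Call $x^{i_0},\dots,x^j\in\Sigma$ *admissible* if
$$\|Jx^{i+1}-Jx^i\|=\alpha_i,\qquad\langle Jx^{i+1}-Jx^i,x^l-v\rangle>0\qquad(i_0\le i<l\le j).\tag{3.3}$$
We write $\theta^i=\theta(x^i)$.

*Step 1: extension along an arc.* Take an admissible sequence ending at $x^j$. Let $M'\supset M$ be a flat such that $\theta^{i_0},\dots,\theta^j$ annihilate $M'_0$. Let $\sigma'$ be the parametrization of $\Sigma_{M'}(v,c)\subset\Sigma$ from Lemma 2.2. Suppose that $w\notin M_0'$ satisfies
$$\langle\theta^j,w\rangle\ge0,\qquad\langle Jx^{i+1}-Jx^i,w\rangle\ge0\quad(i_0\le i<j).\tag{3.4}$$
Put $w_t=(1-t)(x^j-v)+tw$. For $0\le t<1$ we have $\langle\theta^j,w_t\rangle>0$. Hence $\Gamma(t)=\sigma'(w_t)$ is a continuous arc on $[0,1]$, with $\Gamma(0)=x^j$.

Set $t_j=0$. Whenever $x^i=\Gamma(t_i)$ and $\|J\Gamma(1)-Jx^i\|>\alpha_i$, we can choose $t_{i+1}\in(t_i,1)$ such that $x^{i+1}=\Gamma(t_{i+1})$ satisfies $\|Jx^{i+1}-Jx^i\|=\alpha_i$.

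These extensions are admissible. Indeed, $Jx^{i+1}-Jx^i$ annihilates $M_0'$. Its sign at $\Gamma(t)-v$ is therefore the sign of the affine function $t\mapsto\langle Jx^{i+1}-Jx^i,w_t\rangle$. For $i<j$ this function is positive on $[0,1)$, by (3.3) and (3.4). For $i\ge j$, identity (2.3) makes it negative at $t_i$ and positive at $t_{i+1}$, hence positive on $[t_{i+1},1]$.

*Step 2: pausing.* Take $M'=M$. Since $M$ has infinite codimension, some $w\notin M_0$ is annihilated by $\theta^{i_0},\dots,\theta^j$. For $y=\Gamma(1)$,
$$\langle Jy-Jx^j,y-v\rangle=N(y)-\langle\theta^j,y-v\rangle=N(y)\ge c.$$
Thus $\|Jy-Jx^j\|\ge c/R_1>\alpha_j$, and one step along $\Gamma$ is possible. We call it a *pausing step*.

Suppose that all steps from $x^n$ on are pausing steps, each with its own $w$. By (2.3),
$$\gamma_{k,l}:=\frac{\langle\theta^k,x^l-v\rangle}{N(x^l)}=1-\frac{V(Jx^k,x^l)}{N(x^l)}.$$
For each $j\ge n$, the choice of $w$ gives a number $\beta_j>0$ with
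$$\langle\theta^k,x^{j+1}-v\rangle=\beta_j\langle\theta^k,x^j-v\rangle\qquad(i_0\le k\le j).$$
It follows that $0<\gamma_{j,j+1}\le1$ and $\gamma_{k,j+1}=\gamma_{k,j}\gamma_{j,j+1}$. Hence, for $n\le k<l$,
$$1-\gamma_{k,l}=1-\prod_{j=k}^{l-1}\gamma_{j,j+1}\le\frac1c\sum_{j=k}^{l-1}V(Jx^j,x^{j+1}).$$
By (2.1) and the boundedness of $\Sigma$, $V(Jx^k,x^l)$ is at most a constant times $\sum_{j\ge k}\rho_j$. So there are numbers $\delta_k\to0$, depending only on $\Sigma$ and the stepsizes, with
$$\|x^l-x^k\|\le\delta_k\qquad(n\le k\le l).\tag{3.5}$$
In particular, an endless pause converges strongly.

*Step 3: travelling.* Take an admissible sequence ending at $x^j$, a point $a\in\Omega$ and an integer $k\ge1$. Choose $y_n\in\Sigma$ with $y_n\rightharpoonup a$. The finitely many functionals in (3.4) tend to zero on $y_n-v$ and are positive at $x^j-v$. So, if $\tau_n>0$ tends to zero slowly enough, the vectors $w_n=y_n-v+\tau_n(x^j-v)$ satisfy (3.4) strictly. By Lemma 2.2(2), $y=\sigma(w_n)$ satisfies $d(y,a)<1/k$ for large $n$. The vector $y-v$ also satisfies (3.4) strictly.

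Let $M_0'$ be the common kernel of $\theta^{i_0},\dots,\theta^j,\theta(y),\chi_1,\dots,\chi_k$, and let $M'=v+M_0'$. Then $\sigma'(y-v)=y$. Apply Lemmas 2.2(1) and 2.3 in the finite-dimensional space $B/M_0'$, with $u$ the class of $x^j-v$. They provide $w$ close to $y-v$ such that (3.4) holds strictly, $d(\Gamma(1),a)<1/k$, and $J\Gamma$ has finite length on every interval $[\varepsilon,1]$.

Follow $\Gamma$ as in Step 1 for as long as possible. This takes finitely many steps, since otherwise $\sum_{i>j}\alpha_i$ would be bounded by the length of $J\Gamma$ on $[t_{j+1},1]$. We arrive at a point $x^n$ with
$$\|J\Gamma(1)-Jx^n\|\le\alpha_n.\tag{3.6}$$

Every $x$ on the arc satisfies
$$x-v\in\beta(x^j-v)+\beta'(\Gamma(1)-v)+M_0'$$
with $\beta,\beta'\ge0$. Applying $\theta^j$ and using (3.4) gives $\beta c\le\langle\theta^j,x-v\rangle$. Applying $\theta(\Gamma(1))$ then bounds $\beta'$. So there is a constant $D_1$, depending only on $\Sigma$, such that
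$$|\langle\chi_r,x-v\rangle|\le D_1\big(|\langle\chi_r,x^j-v\rangle|+|\langle\chi_r,\Gamma(1)-v\rangle|\big)\qquad(r\le k).\tag{3.7}$$

*Step 4: the initial iterates.* Choose any $x^{i_0}\in\Sigma$ and obtain $x^{i_0+1}$ by a pausing step. For any infinite admissible continuation, define
$$g^i=(Jx^i-Jx^{i+1})/\alpha_i,\qquad\varepsilon_i=\langle g^i,x^i-v\rangle\qquad(i\ge i_0).$$
For $i<i_0$, proceeding backwards, define
$$g^i=g^{i_0},\qquad Jx^i=Jx^{i+1}+\alpha_ig^i,\qquad\varepsilon_i=\langle g^i,x^i-x^{i+1}\rangle.$$
All $\varepsilon_i$ are positive, by (2.3) and the strict monotonicity of $J$.

Condition (2.5) holds with $T=M$. For $i\ge i_0$ this follows from (3.3) and $g^i\in M_0^\perp$. For $i<i_0$ it follows from
$$\langle g^{i_0},x^0\rangle>\dots>\langle g^{i_0},x^{i_0}\rangle>\langle g^{i_0},z\rangle,\qquad z\in M\cup\{x^l:l>i_0\}.$$

Let $R$ be the diameter of $\Sigma\cup\{x^0,\dots,x^{i_0}\}$. Whenever Lemma 2.4 applies with this $R$, the sequence $\{x^i\}$ is a run for the resulting functional. By (2.6), for $m\ge i_0$ the output $z^m$ depends only on $x^0,\dots,x^{m+1}$. It depends neither on $T$ nor on later iterates.

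*Step 5: alternation.* Choose $a_k\in\Omega$ so that every point of $\Omega$ is the limit of a subsequence of $\{a_k\}$. In round $k$, travel as in Step 3 with $a=a_k$. Denote the endpoint of the arc by $y^k$ and the point reached by $x^{n_k}$.

Consider the continuation that pauses forever from $x^{n_k}$. By (3.5) it converges strongly to some $\bar x$ with $\|\bar x-x^{n_k}\|\le\delta_{n_k}$. Passing to the limit shows that (2.5) holds with $T=\{\bar x\}$. By Lemma 2.4, this continuation is a run for a Lipschitz functional whose only minimizer is $\bar x$. Consistency gives $m_k\ge n_k$ with $d(z^{m_k},\bar x)<1/k$. Keep the pause up to $x^{m_k+1}$ and begin round $k+1$ there. By Step 4, this does not alter $z^{m_k}$.

We obtain an infinite admissible sequence, with $n_k\to\infty$. By (2.3) and (3.6), $V(Jx^{n_k},y^k)\le R_1\alpha_{n_k}$, so $\|x^{n_k}-y^k\|\to0$. Together with (3.5), this gives
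$$d(y^k,a_k)\to0,\qquad\max_{n_k\le i\le m_k+1}d(x^i,a_k)\to0,\qquad d(z^{m_k},a_k)\to0.\tag{3.8}$$
In particular, $\Omega\subset W$.

Since $a_k\in M$, (3.8) shows that each $\langle\chi_r,\cdot-v\rangle$ tends to zero along the pauses and along the points $y^k$. By (3.7), it tends to zero along the whole sequence. Hence $W\subset M$, and so $W=\Omega\subset S$. Lemma 2.4 with $T=S$ now supplies $f$ and proves parts 1 and 2. Part 3 follows from (3.8). $\square$

**Remark 3.4.** Let $B$ be separable, and let the closed convex set $S$ have an interior point $v$ relative to its closed affine hull $M$. For small $c>0$ we have $\Omega_M(v,c)\subset S$. If $M$ has infinite codimension, Theorem 3.3 gives a run that eventually stays at a positive distance from $S$. So for unconstrained problems with such solution sets, the hypothesis of Theorem 3.1(4) cannot be weakened.

## 4. Constrained minimization

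### 4.1. Method with generalized projection

**Theorem 4.1.** *Theorem 3.1 holds for every run of (1.4).*

**Proof.** By Lemma 2.1(4), $V(Jx^{i+1},z)\le V(Jx^i-\alpha_ig^i,z)$ for $z\in C$. Applying (2.1) and (2.2) to $x=x^i$ and $y=J^*(Jx^i-\alpha_ig^i)$ gives (3.1). The proof of Theorem 3.1 used the iteration only through (3.1) and the feasibility of the iterates. $\square$

In a separable space, the first two questions of [4] therefore have the same answer.

**Theorem 4.2.** *Let $B$ be separable, and fix stepsizes satisfying (1.3). The following are equivalent.*

1. *Every run of (1.4), for every problem (1.1), converges weakly to a solution.*
2. *The Cesàro averages of every such run converge weakly.*
3. *Some consistent rule has weakly convergent outputs on all runs of all unconstrained problems with Lipschitz $f$.*
4. *Every set $\Omega_L(v,c)$, with $L$ a line, has at most one point.*

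*For a given flat $M$, the equivalence persists if 1–3 are restricted to problems with solution set $M$, and $L$ is replaced by $M$ in 4.*

**Proof.** Clearly 1 implies 2, and 2 implies 3. Suppose that a set in 4 has two points. Then $c>0$, and the flat has infinite codimension by Lemma 2.2(3). Theorem 3.3, with $S$ equal to that flat, contradicts 3. Finally, 4 implies 1 by Theorem 4.1. $\square$

### 4.2. The spaces $l^p$ and $L^p$

Let $1<p<\infty$ and $\phi(x)=|x|^{p-2}x$, so that $Jx=\|x\|^{2-p}\phi(x)$ for $x\ne0$.

**Theorem 4.3.** *Let $B=L^p(\mu)$. A run of (1.4) converges weakly to a solution if each of its subsequences has a further subsequence converging almost everywhere. In particular, every run in $l^p$ converges weakly to a solution.*

**Proof.** Let $a,b\in W$. Take a subsequence converging to $a$ weakly and almost everywhere, with norms tending to some $r\ge\|a\|$. Along it, $\phi(x^i)$ is bounded in $B^*$ and converges almost everywhere, hence weakly, to $\phi(a)$.

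In the Lebesgue space $B\oplus_p\mathbb R$, put $\tilde a=(a,\xi)$ with $\xi=(r^p-\|a\|^p)^{1/p}$. Along the subsequence,
$$V(Jx^i,z)\to V(J\tilde a,(z,0))\qquad(z\in B).$$
Construct $\tilde b=(b,\eta)$, with $\eta\ge0$, in the same way.

By (3.2), $V(Jx^i,z)$ converges for each $z\in S$. Hence the affine function $A=V(J\tilde a,\cdot)-V(J\tilde b,\cdot)$ vanishes at $(a,0)$ and $(b,0)$. If $\kappa$ is its slope in the last coordinate, then $A(\tilde a)=\kappa\xi$ and $A(\tilde b)=\kappa\eta$. But $\tilde a\ne\tilde b$ would imply $A(\tilde a)<0<A(\tilde b)$, which is impossible since $\xi,\eta\ge0$. So $a=b$.

In $l^p$, every bounded sequence has a coordinatewise convergent subsequence. $\square$

Oscillating sequences, of the kind used by Opial [15], lead to the opposite behavior. Define
$$\kappa_p=\sup\Big\{\int_0^1\xi:\ \xi\in L^p[0,1],\ \|\xi\|=1,\ \int_0^1\phi(\xi)=0\Big\}.$$
Consider a function taking the values $2$ and $-1$ on complementary sets whose measures are in the ratio $1:2^{p-1}$. It has $\int\phi(\xi)=0$, and $\int\xi\neq0$ when $p\ne2$. Thus $\kappa_p>0$ for $p\neq2$.

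**Theorem 4.4.** *Let $p\ne2$, and fix stepsizes satisfying (1.3).*

1. *Let $B=L^p([0,1]^2)$, and let $M$ consist of the functions of the first variable. For $r>0$, $\Omega_M(0,r^2/2)$ is the closed ball of $M$ with center $0$ and radius $\kappa_pr$. This ball is the solution set of an unconstrained Lipschitz problem having a run for which every solution is a weak accumulation point of both the iterates and their Cesàro averages.*
2. *Let $S\subset L^p[0,1]$ be a finite-dimensional closed convex set with more than one point, and fix a consistent output rule. Some unconstrained Lipschitz problem with solution set $S$ has a run for which neither the iterates nor the outputs converge weakly.*

**Proof.** (1) The set $\Sigma$ consists of the $x$ with $\|x\|=r$ and $\int\phi(x(s,t))\,dt=0$ for almost every $s$. Put $Ex(s)=\int x(s,t)\,dt$. For $x\in\Sigma$ we have $|Ex(s)|\le\kappa_p\|x(s,\cdot)\|$, so $\|Ex\|\le\kappa_pr$. This inequality passes to the weak closure, and $E$ is the identity on $M$. Hence $\Omega$ lies in the stated ball.

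Conversely, let $a\in M$ with $0<\|a\|<\kappa_pr$. Take a function admissible in the definition of $\kappa_p$ whose mean exceeds $\|a\|/r$. Place compressed copies of it and of its negative on two complementary intervals of suitable lengths. This gives an admissible $\xi$ with mean $\|a\|/r$. Extend $\xi$ periodically. The functions $r\|a\|^{-1}a(s)\xi(nt)$ lie in $\Sigma$ and converge weakly to $a$. Since $\Omega$ is closed, it is the whole ball. Now apply Theorem 3.3 with $S=\Omega$ and the rule (1.5), whose outputs are bounded.

(2) Let $M=\operatorname{aff}S$, let $a$ be a relative interior point of $S$, and let $h\in M_0$ be a unit vector. For $0<\tau<1/2$ put $b=a+\tau h$. Fix a bounded $\xi$ on $[0,1]$ with $\int\xi=1$ and $\int\phi(\xi)=0$. Define
$$\beta=\tau^{-1}\big(b-(1-\tau)^{(p-2)/(p-1)}a\big),\qquad
Y(s,t)=\begin{cases}\beta(s)\,\xi(t/\tau),&0\le t<\tau,\\(1-\tau)^{-1/(p-1)}a(s),&\tau\le t<1,\end{cases}$$
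and extend $Y$ periodically in $t$. Then $\int_0^1Y\,dt=b$ and $\int_0^1\phi(Y)\,dt=\phi(a)$. Put
$$r^p=\int_0^1\!\!\int_0^1|Y|^p=(1-\tau)^{-1/(p-1)}\|a\|^p+\tau\|\beta\|^p\|\xi\|^p>\|a\|^p.$$
As $\tau\to0$, $\|\beta\|$ stays bounded, so $r\to\|a\|$.

Consider the sequences
$$y_n(s)=Y(s,ns),\qquad y_n'=a+(r^p-\|a\|^p)^{1/p}n^{1/p}\mathbf 1_{[0,1/n]}.$$
They converge weakly to $b$ and $a$ respectively. For both, the norms tend to $r$, and the images under $J$ tend weakly to $\psi=r^{2-p}\phi(a)$. Since $M$ is finite-dimensional, both satisfy (2.4) with $v=\pi_M[\psi]$ and the same $c$. Here $c>0$, for otherwise both would converge to $v$. Lemma 2.2(2) gives $a,b\in\Omega_M(v,c)$.

By (2.2), every $x\in\Sigma_M(v,c)$ satisfies
$$V(Jx,a)=c+V(Jv,a)=\lim_nV(Jy_n',a)=\tfrac12r^2-r^{2-p}\|a\|^p+\tfrac12\|a\|^2.$$
The right side tends to zero with $\tau$. For small $\tau$, the set $\Sigma_M(v,c)$ therefore lies in a ball about $a$ so small that $\Omega_M(v,c)\subset S$. Theorem 3.3 completes the proof. $\square$

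Since $L^p([0,1]^2)$ is linearly isometric to $L^p[0,1]$, the example in part 1 transfers to the latter space.

## 5. Concluding remarks

The sets $\Omega_M(v,c)$ bound the weak accumulation points of the subgradient method in every uniformly convex and uniformly smooth space. In separable spaces the bound is attained. For the results of [4], this has three consequences.

1. Weak convergence does not require a quadratic modulus of convexity, a weakly continuous $J$, or subgradients bounded on bounded sets. It holds in every $l^p$, $1<p<\infty$.
2. In $L^p[0,1]$, $p\neq2$, singletons are the only finite-dimensional solution sets that guarantee weak convergence.
3. If weak convergence can fail in a separable space, it is not restored by another stepsize sequence satisfying (1.3), by Cesàro averaging, or by any other consistent output rule.

Two matters are not settled here. Theorem 3.3 requires $S$ to contain the whole of $\Omega_M(v,c)$, and we do not know which sets $W$ occur for an arbitrary prescribed solution set. We have also not addressed the third question of [4], on relaxing the condition $\sum_i\rho_{B^*}(\alpha_i)<\infty$.
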